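# One Escalation per Island: Instance-Optimal Safe Exploration with a Monotone Safety Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task, introduced by Losalka and Scarlett, of finding the entire safe region of an unknown function that is monotone in a safety variable (such as a dose), using noisy evaluations that must themselves be safe. We ask how many separate dose escalations this task requires. For Hölder smoothness $\nu\le2$, we give upper and lower bounds on the sample complexity of individual instances. Under mild conditions, they match up to logarithmic factors and a shift of the threshold by a fraction of the target accuracy. The complexity is the cost of the task without the safety constraint, plus a topological term: at each dose, every connected component of the set of inputs tolerating that dose must be escalated once, at the price of its safest member. A randomised algorithm, M-SafeSpread, attains this cost without knowing the components. Its guarantee applies to Matérn kernels, and for $\nu\ge1$ and typical thresholds it removes the safety variable from the dimension of the problem. We also show that the characterisation fails for every $\nu>2$.

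## 1 Introduction

In safe exploration, a learner samples an unknown function while avoiding all inputs at which the function violates a threshold. Starting with SafeOpt (Sui et al., 2015), most algorithms do so by gradually enlarging a set of inputs known to be safe.

Losalka and Scarlett (2023) considered functions $f(s,x)$ that are non-decreasing in a *safety variable* $s$, where $f\le h$ is safe. Their algorithm M-SafeUCB finds the whole safe boundary, at a cost bounded through the information gain $\gamma_T$ of the whole domain. They also pointed to plateaus just below $h$ as a source of difficulty, since these must be crossed in many small, expensive steps.

In this work, we ask *how many times* such a crossing has to be made. Must $s$ be escalated separately for every $x$, or can one escalation serve many? Call $s$ the *dose*, and call a connected component of $\{x:f(s,x)\le h\}$ an *island* at dose $s$. Our answer is as follows:

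1. One escalation per island suffices, and it can be carried out where the safety margin is largest.
2. One escalation per island is necessary, even for a randomised algorithm tailored to the instance.
3. Up to logarithmic factors, these escalations are the only cost of the safety constraint.

Specifically, if $m_K$ is the largest value of $h-f$ on the island $K$, then the price of safety at accuracy $\epsilon$ is

$$
\int_0^1\ \sum_{\text{islands }K\text{ at dose }s,\ m_K>\epsilon} m_K^{-2-1/\nu}\;ds. \tag{1}
$$

Intuitively, moving up in $s$ is slow, but everything below a safe point can be searched by bisection. A learner that has reached a high dose at one $x$ can therefore carry it sideways through the island, dropping to a lower dose whenever necessary. It cannot carry it to another island.

**Applications:** In a dose-finding trial, $x$ describes the patient and the safe boundary is the maximum tolerated dose $s^*(x)$. The islands are the components of $\{s^*\ge s\}$, so (1) is a weighted length of the *merge tree* of $s^*$. The unweighted length is the total prominence of the peaks of $s^*$, also known as its total persistence in degree zero (Edelsbrunner and Harer, 2010). Thus, a group of patients needs its own escalation only over the doses at which it is cut off from more tolerant groups.

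**Related Work:** The closest works are those of Losalka and Scarlett (2023, 2024), whose bounds are stated in terms of $\gamma_T$. Prajapat et al. (2024) and Hübotter et al. (2024) obtained bounds of this type for reachable safe sets without monotonicity. Wang et al. (2022) gave instance-dependent upper bounds for finitely many unrelated monotone Lipschitz arms. Our escalation routine follows their idea of matching the step size and precision to the current margin. Their arms share no information, so our question does not arise there.

Without safety constraints, bisection along a distinguished coordinate is classical (Castro and Nowak, 2008; Cheshire et al., 2020). Level set estimation has been analysed by Bachoc et al. (2021a) and Mason et al. (2022), among others. Our notion of per-instance optimality follows work on certified Lipschitz optimisation (Bachoc et al., 2021b; Zhao, 2026), where the complexity is governed by an integral of a power of the gap. We show that no such integral can describe our problem. To our knowledge, no earlier work gives a topological formula for the cost of safe exploration.

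Our algorithm borrows three further ideas: the exchange step for barycentric spanners (Awerbuch and Kleinberg, 2008), maximum-capacity path search (Pollack, 1960), and geometrically varying participation probabilities, as in contention resolution (Bar-Yehuda et al., 1992).

**Contributions:**

- We propose M-SafeSpread, and bound its sample complexity by a boundary term plus the island term (Theorem 1).
- We show that every accurate algorithm pays the boundary term, and that every safe one also pays the island term (Theorem 2).
- We show that for $\nu\ge1$, safety is essentially free at typical thresholds (Proposition 1), and that the range $\nu\le2$ is sharp (Proposition 2).

## 2 Problem Statement

Let $\mathcal D=[0,1]\times[0,1]^d$ with $d\ge1$, and write $D=d+1$ and $z=(s,x)$. In round $t$, a possibly randomised algorithm selects $z_t\in\mathcal D$ and observes $f(z_t)$ plus conditionally $R$-sub-Gaussian noise, with $R>0$. At a stopping time $T$, it returns a set $\hat L$. We work with the *margin* $g=h-f$, so that $z$ is safe when $g(z)\ge0$.

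**Goal:** The output is $\epsilon$-accurate under the misclassification loss of Losalka and Scarlett (2023) exactly when

$$
\{g>\epsilon\}\subseteq\hat L\subseteq\{g\ge0\}. \tag{2}
$$

An algorithm is *$(\epsilon,\delta)$-accurate* if, for every $g$ in the class $\mathcal F(L)$ below, it stops and satisfies (2) with probability at least $1-\delta$. It is *$(\epsilon,\delta)$-safe* if, with this probability, it also samples only safe points. We seek to minimise $\mathbb E[T]$.

**Assumptions:** Fix $\nu\in(0,2]$. For $\nu\le1$, let $[u]_\nu=\sup_{z\ne z'}|u(z)-u(z')|/|z-z'|^\nu$ and $\|u\|_\nu=\|u\|_\infty+[u]_\nu$. For $\nu>1$, let $[u]_\nu=[\nabla u]_{\nu-1}$ and $\|u\|_\nu=\|u\|_\infty+\|\nabla u\|_\infty+[u]_\nu$. If $P_z$ is the Taylor polynomial of $u$ at $z$, of degree $0$ or $1$ respectively, then

$$
|u(z')-P_z(z')|\le[u]_\nu|z'-z|^\nu. \tag{3}
$$

The class $\mathcal F(L)$ consists of the margins $g$ such that:

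1. $\|g\|_\nu\le L$;
2. $g(s,x)$ is non-increasing in $s$;
3. $g(0,x)\ge0$ for every $x$.

We treat $d,\nu,L,R$ as known constants, and take $\delta\le1/4$ and $\epsilon$ below a small constant. Implied constants never depend on $g$, and $\tilde O$ hides powers of $\ln(1/\epsilon)$.

**Difference to Existing Settings:** Losalka and Scarlett (2023) assume a bounded RKHS norm. The Matérn-$\nu$ RKHS is the Sobolev space $H^{\nu+D/2}$, so by Sobolev embedding, their assumption implies ours with the same $\nu$ when $\nu\in(0,1)\cup(1,2)$. For $\nu\in\{1,2\}$, any smaller exponent can be used. Smoother Matérn kernels and the squared exponential kernel are covered with exponent $2$.

Our upper bound therefore holds in their model. Our lower bound concerns algorithms that are valid on the Hölder class, and we do not claim optimality over the smaller RKHS ball. We also do not study cumulative regret.

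## 3 Proposed Algorithm

**Local Model:** To *measure* $z$ to accuracy $\xi$ is to sample it $\lceil2R^2\xi^{-2}\ln(4k^2/\delta_0)\rceil$ times and subtract the average from $h$. Here $k$ is the index of the measurement and $\delta_0=\delta\epsilon^{1/\nu}$. Let $\mathcal G$ be the event that every measurement is within its accuracy of $g(z)$. The sub-Gaussian tail bound and a union bound give $\mathbb P(\mathcal G)\ge1-\delta_0$.

For $\eta\le L$, let $\xi(\eta)=\eta/(24D+9)$, and let $w(\eta)$ be the largest power of two with $L(\sqrt D\,w(\eta))^\nu\le\xi(\eta)$. By (3), $g$ is within $\xi(\eta)$ of an affine function on each axis-parallel cube $Q\subseteq\mathcal D$ of side $w(\eta)$. The following routine learns the safe part of $Q$ from one point $z_0\in Q$.

> **Probe** from $z_0$ on $Q$ at accuracy $\eta$.
>
> 1. Choose $p_i=z_0\pm r_0e_i\in Q$ for $i=1,\dots,D$, where $r_0=\min\{w(\eta)/2,(\eta/L)^{1/\min(\nu,1)}\}$. Measure $z_0,p_1,\dots,p_D$ to accuracy $\xi(\eta)$.
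> 2. For the current points, define $\lambda(z)$ by $z-z_0=\sum_i\lambda_i(z)(p_i-z_0)$, and let $\hat\ell$ be the affine interpolant of their measurements.
> 3. If some $z\in Q$ has $\|\lambda(z)\|_\infty=2$ and $\hat\ell(z)\ge\eta/3$, measure it to accuracy $\xi(\eta)$, let it replace a $p_i$ with $|\lambda_i(z)|=2$, and go to Step 2.
> 4. Return $\hat g=\max(\hat\ell,0)\cdot\mathbf 1\{\|\lambda\|_\infty\le2\}$.

**Proposed Algorithm:** Let $I=\lceil(2d/\nu)\log_2(1/\epsilon)\rceil$, and define

$$
\Delta_j=0.8\cdot2^j\epsilon,\qquad \eta_j=\frac{\Delta_j}{20(I+1)},\qquad w_j=w(\eta_j),\qquad t_{j,i}=\Delta_j+2i\eta_j.
$$

Let $J$ be the least index with $2\Delta_J\ge L$. We abbreviate $\eta=\eta_0\le\epsilon/50$ and $w=w_0$.

A *grid dose* is a multiple of $w$ in $[0,1]$. We divide $[0,1]^d$ into closed cubic *cells* of side $w$, with vertex set $V$. For small $\epsilon$, we have $|V|\le2^I$. Two vertices are *neighbours* if they share a cell. Each vertex carries a *label* $a(v)$, a grid dose known to be safe at $v$. Labels never decrease.

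> **Algorithm 1: M-SafeSpread**
>
> 1. For each $v\in V$, measure $(0,v)$ to accuracy $\eta$. If the result is below $2\eta$, delete $v$. Otherwise, set $a(v)=0$.
> 2. For $j=J,\dots,0$, and for $i=0,\dots,I$:
>    - Form $A_{j,i}$ by including each vertex independently with probability $2^{i-I}$.
>    - Run Climb$(v,j,i)$ for each surviving $v\in A_{j,i}$.
>    - Run Spread.
> 3. Run Trace on each cell having a surviving corner, and return $\hat L$.

The subroutines are as follows. Probes use accuracy $\eta$ unless stated otherwise.

- **Climb$(v,j,i)$.** Let $\tau=t_{j,i}+\eta_j$. Measure $(a(v),v)$ to accuracy $\eta_j$, and stop if the result is below $\tau$. Otherwise, let $s'=\min\{a(v)+w_j,1\}$, and probe from $(a(v),v)$ at accuracy $\eta_j$ on a cube containing $[a(v),s']\times\{v\}$. Raise $a(v)$ to the largest grid dose $s\in(a(v),s']$ with $\hat g(s,v)\ge\tau$, if there is one. Repeat this probing step as long as it raises the label by exactly $w_j$.

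- **Spread.** Process each surviving vertex once, always taking an unprocessed vertex $v$ with the largest label. For each unprocessed surviving neighbour $u$, *accept* a grid dose $s\le a(v)$ if a probe from $(s,v)$, on a cube containing $(s,u)$, gives $\hat g(s,u)\ge2\eta$. Treating $-w$ as accepted and $a(v)+w$ as rejected, use bisection to find an accepted $b$ with $b+w$ rejected. Set $a(u)\leftarrow\max\{a(u),b\}$.

- **Trace$(c)$.** Let $v$ be a corner of the cell $c$ with the largest label. To *examine* a grid dose $s\le a(v)$, probe from $(s,v)$ on $[s,s+w]\times c$ (on $[1-w,1]\times c$ if $s=1$), obtaining $\hat g_s$. Then add to $\hat L$ all points with $\hat g_s>\eta$, and all points below them. Examine $0$ and $a(v)$, and recurse from the interval $[0,a(v)]$ as follows. An interval $[s,s']$ with $s'-s>w$ is split if
$$
\hat g_s(s,x)>\epsilon-\eta\quad\text{and}\quad\hat g_{s'}(s',x)\le\eta\quad\text{for some }x\in c. \tag{4}
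$$
The split is made at a grid dose nearest the midpoint, and this dose is examined.

The algorithm never computes the islands. The loop over $j$ lets vertices with large margins climb first. The loop over $i$ ensures that few vertices of an island climb past a given dose before Spread lifts the rest.

## 4 Theoretical Results

The proofs are given in the appendices. We begin with the guarantee for the local routine.

**Lemma 1.** *A probe at any accuracy $\eta\le L$ makes $O(1+\ln(L/\eta))$ measurements. If $g(z_0)\ge\eta$, then on $\mathcal G$ it samples only safe points, and $|\hat g-\max(g,0)|\le\eta$ on $Q$.*

Our bounds involve two quantities. A *crossing* is a segment $[s,s']\times\{x\}$ with $g(s,x)>\epsilon$ and $g(s',x)<0$. Let $N_\epsilon(g)$ be the largest number of crossings at pairwise distance at least $\epsilon^{1/\nu}$. The *depth* of an island $K$ at dose $s$ is $m_K=\max_Kg(s,\cdot)$. The *boundary cost* and the *escalation cost* are

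$$
\mathsf B_\epsilon(g)=\epsilon^{-2}\big(\epsilon^{-d/\nu}+N_\epsilon(g)\big),\qquad
\mathsf E_\epsilon(g)=\int_0^1\sum_{K:\,m_K>\epsilon}m_K^{-2-1/\nu}\,ds.
$$

For $\nu\le1$, we always have $\mathsf B_\epsilon=\Theta(\epsilon^{-2-d/\nu})$ (Appendix B.1).

**Theorem 1.** *M-SafeSpread is $(\epsilon,\delta)$-safe. For every $g\in\mathcal F(L)$, with $g^-=g-\epsilon/4$, it satisfies*

$$
\mathbb E[T]=\tilde O\Big(\big(\mathsf B_{\epsilon/2}(g^-)+\mathsf E_{\epsilon/2}(g^-)\big)\ln\tfrac1\delta\Big).
$$

*If unsafe samples are permitted, an $(\epsilon,\delta)$-accurate algorithm attains this bound without the term $\mathsf E$.*

**Theorem 2.** *There is a constant $C_0=C_0(d,\nu)$ for which the following holds under $\mathcal N(0,R^2)$ noise. Let $g\in\mathcal F(L/C_0)$ satisfy $g(0,\cdot)\ge2\epsilon$, and let $\kappa$ be the volume of $\{x:g(1,x)\le0\}$. On this instance, every $(\epsilon,\delta)$-accurate algorithm has*

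$$
\mathbb E[T]=\Omega\big(\kappa\,\mathsf B_\epsilon(g)\ln\tfrac1\delta\big),
$$

*and every $(\epsilon,\delta)$-safe algorithm has*

$$
\mathbb E[T]=\Omega\Big(\kappa\Big(\mathsf B_\epsilon(g)+\frac{\mathsf E_\epsilon(g)}{\ln(1/\epsilon)}\Big)\ln\tfrac1\delta\Big).
$$

Here $\kappa$ is the fraction of inputs $x$ that reach the threshold within the dose range. It is positive whenever an unsafe point exists, as Losalka and Scarlett (2023) assume, and it equals $1$ if every $x$ reaches the threshold.

To compare the theorems, apply Theorem 2 to $g^-$ at accuracy $\epsilon/2$. When its hypotheses hold and $\kappa=\Omega(1)$, M-SafeSpread is within logarithmic factors of *any* safe algorithm run on the *same function* $f$, with threshold $h-\epsilon/4$ and accuracy $\epsilon/2$.

**Dependence on the Threshold:** When $\nu\ge1$, both costs are small on average over the threshold.

**Proposition 1.** *For $\nu\in[1,2]$ and every $g\in\mathcal F(L)$,*

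$$
\int_{-L}^L\big(\mathsf B_\epsilon(g+u)+\mathsf E_\epsilon(g+u)\big)\,du=O(\epsilon^{-2-d/\nu}).
$$

By Markov's inequality, for every $f$ and all admissible thresholds outside a set of measure $\alpha$, M-SafeSpread uses $\tilde O(\alpha^{-1}\epsilon^{-2-d/\nu}\ln\frac1\delta)$ samples in expectation. No lower bound on the slope of $f$ is needed.

**Comparison with Bounds Based on $\gamma_T$:** For the Matérn kernel, $\gamma_T=\tilde O(T^{D/(2\nu+D)})$ (Vakili et al., 2021). The guarantee of M-SafeUCB then requires $T\approx\epsilon^{-2(2\nu+D)/(2\nu-D)}$, and is vacuous for $\nu\le D/2$. The $\sqrt{\gamma_T}$ dependence that Losalka and Scarlett (2023) pose as a goal would give $\epsilon^{-2-(d+1)/\nu}$.

For $\nu\in(0,1)\cup(1,2)$, Theorem 1 meets that goal on every instance (Appendix B.1). It improves on the goal by a factor $\epsilon^{-1/\nu}$ whenever $N_{\epsilon/2}(g^-)=O(\epsilon^{-d/\nu})$ and $g^-$ has $O(\epsilon^{-(d-1)/\nu})$ islands per dose.

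**Dependence on $\nu$:** For $\nu\le2$, the unsafe strip between two deep islands is too wide to extrapolate across. This is no longer so for smoother functions. Here $\|\cdot\|_\nu$ denotes the usual Hölder norm of order $\nu>2$.

**Proposition 2.** *Let $d=1$ and $\nu>2$, and fix any $C_0\ge1$. For all small $\epsilon$, some $g_*$ satisfies the hypotheses of Theorem 2 with $\kappa=\Omega(1)$ and $\mathsf E_\epsilon(g_*)=\Omega(\epsilon^{-2-2/\nu})$, while some $(\epsilon,\delta)$-safe algorithm has $\mathbb E[T]=\tilde O(\epsilon^{-2-1/\nu}\ln\frac1\delta)$ on $g_*$.*

## 5 Examples

We evaluate the bounds analytically on two examples, with $\delta$ fixed.

**Simulated Clinical Trial:** Losalka and Scarlett (2023) use $f(s,x)=(1+e^{-5sx})^{-1}$ on a rectangle, with the Matérn-$\frac52$ kernel. There is at most one island per dose, and the level curves have bounded length. With $\nu=2$, Theorem 1 gives $\tilde O(\epsilon^{-5/2})$ samples. The M-SafeUCB guarantee is $\tilde O(\epsilon^{-14/3})$, and a $\sqrt{\gamma_T}$ guarantee would be $\tilde O(\epsilon^{-14/5})$.

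**Oscillating Plateaus:** Fix a smooth non-increasing function $b$ of small norm, with $b(0)>0>b(1)$ and $b=0$ on $[\frac13,\frac23]$. For a small constant $c$ and integers $1\le n\le c\epsilon^{-1/\nu}$, let

$$
g_n(s,x)=b(s)+\epsilon\Big(3\prod_{i=1}^d\sin^2(\pi nx_i)-1\Big).
$$

Theorem 2 applies with $\kappa=1$, and the boundary cost is $\Theta(\epsilon^{-2-d/\nu})$ by Appendix B.1. The product is log-concave on each of $n^d$ subcubes, so every shift of $g_n$ has at most $n^d$ islands per dose. For $s\in[\frac13,\frac23]$, the margin $g_n$ has exactly $n^d$ islands, each of depth $2\epsilon$. Hence, the optimal safe sample complexity on $g_n$ is

$$
\tilde\Theta\big(\epsilon^{-2-d/\nu}+n^d\epsilon^{-2-1/\nu}\big).
$$

This ranges from $\epsilon^{-2-d/\nu}$ to $\epsilon^{-2-(d+1)/\nu}$. In contrast, the unconstrained complexity is $\tilde\Theta(\epsilon^{-2-d/\nu})$ for all $n$, and at each dose the distribution of $g_n(s,\cdot)$ does not depend on $n$. Thus, no integral of a function of the margin can characterise safe exploration.

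## 6 Conclusion

With a monotone safety variable and smoothness $\nu\le2$, the price of safety is one escalation per island, at the cost set by the island's largest margin. Directions left open include (i) per-instance lower bounds over RKHS balls, (ii) the correct notion of connectivity for $\nu>2$, (iii) removing the factor $\kappa$, and (iv) attaining small regret at the same time.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1 (Local Model)

Each replacement doubles $|\det(p_1-z_0,\dots,p_D-z_0)|$. This quantity starts at $r_0^D$ and never exceeds $(\sqrt D\,w(\eta))^D$, which bounds the number of measurements.

The initial points are safe because $|g(p_i)-g(z_0)|\le Lr_0^{\min(\nu,1)}\le\eta$. Write $\xi=\xi(\eta)$, and let $\ell$ be affine with $|g-\ell|\le\xi$ on $Q$. On $\mathcal G$, we have $|\hat\ell-\ell|\le2\xi$ at $z_0,p_1,\dots,p_D$. Hence, for $z\in Q$ with $\|\lambda(z)\|_\infty\le2$,

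$$
|\hat\ell(z)-g(z)|\le2\xi+D\cdot2\cdot4\xi+\xi=\eta/3. \tag{5}
$$

So each point chosen in Step 3 is safe, and the claimed error bound holds wherever $\|\lambda\|_\infty\le2$.

It remains to show that $g<\eta$ elsewhere in $Q$ at termination. Suppose that $g(z)\ge\eta$ and $\|\lambda(z)\|_\infty>2$. The segment from $z_0$ to $z$ contains a point $z'$ with $\|\lambda(z')\|_\infty=2$. Comparing with $\ell$ gives $g(z')\ge\eta-2\xi\ge2\eta/3$. By (5), $\hat\ell(z')\ge\eta/3$, contradicting termination. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

We work on $\mathcal G$ until the last step. Let $\underline s$ denote $s$ rounded down to a grid dose.

**Safety.** We show by induction that $g(a(v),v)\ge\eta$ for every surviving $v$. This holds initially, and deleted vertices have $g(0,v)<3\eta$.

By monotonicity, all probes in Spread and Trace then meet the condition of Lemma 1. A grid dose accepted for $u$ has $g(s,u)\ge\eta$, so Spread preserves the invariant.

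In Climb, the first measurement is safe. Both passing the initial test and raising the label imply $g(a(v),v)\ge t_{j,i}\ge\eta_j$. So Lemma 1 applies to each probe, and the invariant is again preserved. Thus, all samples are safe.

**Properties of the subroutines.**

- **(P1)** If Climb$(v,j,i)$ raises the label to $a'$, then $g(a',v)\ge t_{j,i}$.
- **(P2)** After Climb$(v,j,i)$, we have $a(v)\ge s$ for every grid dose $s$ with $g(s,v)\ge t_{j,i+1}$.
- **(P3)** After Spread, if $u,v$ are neighbours, $s\le a(v)$ is a grid dose, and $g(s,u)\ge3\eta$, then $a(u)\ge s$.

Property (P1) was shown above. For (P2), suppose that the final label is below $s$. Since $t_{j,i+1}=\tau+\eta_j$, the initial test was passed, and the last probe raised the label to at least $\min(s,s')$. The label therefore equals $s'<s\le1$. But then it rose by exactly $w_j$, and Climb would have continued.

For (P3), note that vertices are processed in non-increasing order of their final labels, because processing $v$ never raises a label above $a(v)$. If $u$ precedes $v$, then $a(u)\ge a(v)\ge s$. Otherwise, no dose up to $s$ is rejected when $v$ is processed, so $b\ge s$.

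**Islands on the grid.** For every $(s,x)$, there is a vertex $v(x)$, lying in every cell that contains $x$, with

$$
g(s,v(x))\ge g(s,x)-\eta. \tag{6}
$$

To see this, maximise the affine approximation of $g(s,\cdot)$ over the smallest face of the grid containing $x$.

Let $K$ be an island of $g^-$ at a dose $s\in[0,1]$, so that $g(s,\cdot)\ge\epsilon/4$ on $K$. Let $V_K$ be the set of vertices with $g(s,v)\ge3\eta$ that lie in a cell meeting $K$. None of these is deleted.

Since $K$ is connected and the cells are closed, any two cells meeting $K$ are joined by a chain of cells in which consecutive ones share a point $x\in K$. They also share $v(x)$, which is in $V_K$ by (6). Hence, $V_K$ is connected in the neighbour graph. By (P3) and monotonicity,

$$
\text{after Spread, if one label in }V_K\text{ is at least }\underline s,\text{ then all are.} \tag{7}
$$

**Accuracy.** Lemma 1 and monotonicity give $\hat L\subseteq\{g\ge0\}$. Conversely, let $g(s^\circ,x)>\epsilon$ with $x\in c$. By (6), some corner of $c$ has margin above $\epsilon-\eta\ge t_{0,I+1}=0.88\epsilon$ at dose $\underline{s^\circ}$. Every surviving vertex climbs in round $(0,I)$, so by (P2), $\underline{s^\circ}$ lies in the interval handled by Trace$(c)$.

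If $\underline{s^\circ}$ is examined, then $(s^\circ,x)$ lies in its cube and is added to $\hat L$. Otherwise, $s^\circ$ lies in an unsplit interval $[s,s']$ with $s'-s>w$. Monotonicity gives $\hat g_s(s,x)>\epsilon-\eta$, so the failure of (4) gives $\hat g_{s'}(s',x)>\eta$. Again, $(s^\circ,x)\in\hat L$.

**Cost of a probe.** There are $\tilde O(1)$ rounds, and $|V|=\tilde O(\epsilon^{-d/\nu})$. Every probe of a climb except the last raises a label by at least $w$, and Trace examines each grid dose at most once per cell. Hence, even off $\mathcal G$, there are $\tilde O(|V|/w)$ measurements in total. It follows that a probe at accuracy $\eta_j$ uses $\tilde O(\Delta_j^{-2}\ln\frac1\delta)$ samples.

The initialisation, the initial tests of Climb, and all calls to Spread therefore use $\tilde O(\epsilon^{-2-d/\nu}\ln\frac1\delta)$ samples.

**Cost of Trace.** If $[s,s']$ is split in cell $c$, then (4) gives $x\in c$ with $g(s,x)>\epsilon-2\eta>3\epsilon/4$ and $g(s',x)\le2\eta<\epsilon/4$. This is a crossing of $g^-$ at accuracy $\epsilon/2$.

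Fix one of the $O(\ln\frac1\epsilon)$ recursion depths, and let $q=\lceil\epsilon^{1/\nu}/w\rceil+1=\tilde O(1)$. Within a cell, the intervals split at this depth have disjoint interiors and length at least $w$. Colour each one by its rank among them and by the integer coordinates of its cell, all modulo $q$. Crossings of equal colour are at least $\epsilon^{1/\nu}$ apart, so there are at most $q^DN_{\epsilon/2}(g^-)$ splits at this depth. Thus, Trace uses $\tilde O(\mathsf B_{\epsilon/2}(g^-)\ln\frac1\delta)$ samples.

**Cost of Climb.** Say that $v$ *passes* a dose $s\in[0,1]$ in round $(j,i)$ if its climb takes the label from $a$ to $a'$ with $a+w\le s\le a'$. The number of probes in this climb is at most

$$
1+\frac{a'-a}{w_j}\le2+\frac1{w_j}\int_0^1\mathbf 1\{v\text{ passes }s\}\,ds. \tag{8}
$$

If $v$ passes $s$, then $a<\underline s$, and (P1) gives $g(s,v)\ge t_{j,i}\ge0.8\epsilon$. So $v$ lies in an island $K$ of $g^-$ at dose $s$, of depth greater than $\epsilon/2$. Fix such $s$ and $K$, and let $\mu_K=\max_Kg(s,\cdot)$.

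*Claim 1: A vertex of $K$ passes $s$ in a round $(j,i)$ only if $\Delta_j\le\mu_K\le3\Delta_j$.*

The first inequality follows from (P1). The second holds for $j=J$, since $\mu_K\le L$. Suppose that $j<J$ and $\mu_K>3\Delta_j$. By (6), some vertex of $V_K$ has margin at least $2.2\Delta_j=t_{j+1,I+1}$ at dose $s$. It climbs in round $(j+1,I)$, so by (P2) and (7), all labels in $V_K$ are at least $\underline s$ after that round. No vertex of $K$ can then pass $s$.

*Claim 2: If $Z$ vertices of $K$ pass $s$ in round $(j,i)$, then $\mathbb E[Z\mathbf 1_{\mathcal G}]\le1$.*

Consider the deterministic set $M=\{v\in V\cap K:g(s,v)\ge t_{j,i}\}$. On $\mathcal G$, we have $Z\le|A_{j,i}\cap M|$. For $i=0$, this has mean at most $2^{-I}|V|\le1$.

For $i\ge1$, suppose that $A_{j,i-1}$ meets $M$. Then (P2) and (7), applied to round $(j,i-1)$, give $Z=0$. With $p=2^{i-1-I}$, the independence of the two random sets yields

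$$
\mathbb E[Z\mathbf 1_{\mathcal G}]\le2p|M|(1-p)^{|M|}\le2/e<1.
$$

Now sum (8) over all climbs, multiply by the cost of a probe, and use $1/w_j=\tilde O(\Delta_j^{-1/\nu})$. By the two claims, the expected cost on $\mathcal G$ is

$$
\tilde O\big(\ln\tfrac1\delta\big)\cdot\Big(\epsilon^{-2-d/\nu}+\int_0^1\sum_K\mu_K^{-2-1/\nu}\,ds\Big).
$$

Since $\mu_K$ exceeds the depth of $K$ for $g^-$, the integral is at most $\mathsf E_{\epsilon/2}(g^-)$.

**Completing the proof.** The complement of $\mathcal G$ contributes at most $\delta_0\cdot\tilde O(\epsilon^{-2-D/\nu}\ln\frac1\delta)=\tilde O(\epsilon^{-2-d/\nu}\ln\frac1\delta)$ to $\mathbb E[T]$. This proves the first statement.

If unsafe samples are permitted, run Trace alone, with every label equal to $1$. Replace each probe by measuring the corners of its cube to accuracy $\xi(\eta)$ and returning the positive part of the multilinear interpolant. Its error is at most $3\xi(\eta)\le\eta$, so the analysis of Trace is unchanged. ∎

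### A.3 Proof of Theorem 2 (Lower Bound)

Let $L_0=L/C_0$, and assume that $\mathbb E[T]<\infty$. Expectations are under $g$. An *alternative* is a margin $g'\in\mathcal F(L)$ with $g'(z^*)<0$ at some point $z^*$ where $g(z^*)>\epsilon$.

**Lemma 2.** *For every alternative and every $(\epsilon,\delta)$-accurate algorithm,*

$$
\mathbb E\sum_{t\le T}\big(g(z_t)-g'(z_t)\big)^2\ge2R^2\ln\frac1{2.4\delta}.
$$

*For an $(\epsilon,\delta)$-safe algorithm, this holds with the sum restricted to rounds with $g'(z_t)\ge0$.*

*Proof.* We use the standard change of measure (Kaufmann et al., 2016). In the safe case, interrupt the algorithm as soon as it selects a point with $g'<0$, before that point is observed. In the accurate case, never interrupt it.

Let $A$ be the event that the algorithm stops uninterrupted with $z^*\notin\hat L$. Then $\mathbb P_g(A)\le\delta$ and $\mathbb P_{g'}(A)\ge1-\delta$. By the chain rule, the KL divergence between the two laws of the interrupted run is $(2R^2)^{-1}$ times the expected sum of $(g-g')^2(z_t)$ over its observations. By data processing, this divergence is at least $\mathrm{kl}(\delta,1-\delta)\ge\ln\frac1{2.4\delta}$. ∎

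**Lemma 3.** *Suppose that $[g]_\nu\le L_0$, fix $s$, and let $r(x)=(g(s,x)/L_0)^{1/\nu}$. If $x$ and $y$ lie in different islands at dose $s$, then $|x-y|>r(x)+r(y)$. In particular, there are $O(1+\Delta^{-d/\nu})$ islands of depth greater than $\Delta$.*

*Proof.* The minimum of $g(s,\cdot)$ on the segment from $x$ to $y$ is negative, so it is attained at an interior point $p$. If $\nu>1$, the derivative along the segment vanishes at $p$. For every $\nu\le2$, (3) thus gives $g(s,x)\le g(s,p)+L_0|x-p|^\nu<L_0|x-p|^\nu$. Hence $|x-p|>r(x)$, and likewise $|y-p|>r(y)$. ∎

Below, $C$ denotes constants depending only on $d$ and $\nu$. Each perturbation $g'-g$ will have the form $L_0r^\nu U(\cdot/r)$, with $r\le1$ and $\|U\|_\nu\le C$. Its norm is then at most $CL_0$, so $\|g'\|_\nu\le L$ for a suitable $C_0$.

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|\varphi'|\le2$. Also fix a smooth non-decreasing $\Psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Write $r_\epsilon=(\epsilon/L_0)^{1/\nu}$ and $X=\mathbb E[T]/\ln\frac1\delta$.

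**Step 1: Covering the inputs.** Choose $\Omega(\kappa\epsilon^{-d/\nu})$ points $x_0$ with $g(1,x_0)\le0$, at pairwise distance at least $2r_\epsilon$. For each one, let $g'=g-2\epsilon\varphi(|x-x_0|/r_\epsilon)$. This is an alternative, since $g(0,\cdot)\ge2\epsilon$ and $g(s,x_0)=3\epsilon/2$ for some $s$. The perturbations are non-zero on disjoint sets, so summing Lemma 2 gives

$$
X=\Omega(\kappa\epsilon^{-2-d/\nu}). \tag{9}
$$

**Step 2: Crossings.** Take $N_\epsilon(g)$ crossings at pairwise distance at least $\epsilon^{1/\nu}$. By a volume argument, all but $O(\epsilon^{-d/\nu})$ are more than $3r_\epsilon$ from the boundary of $\mathcal D$. For each of these, we construct an alternative with $|g'-g|\le C\epsilon$ that agrees with $g$ beyond distance $2r_\epsilon$ from the crossing.

Measure lengths in units of $r_\epsilon$ and values in units of $\epsilon$, so that $[g]_\nu\le1$. Shrink the crossing to $[s_0,s_1]\times\{x_0\}$, with $g(s_0,x_0)\in(1,2]$ and $g(s_1,x_0)\in[-1,0)$.

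*Steep case: $\nu>1$ and $|\partial_sg|\ge9$ at an endpoint.* Then $\partial_sg\le-7$ within distance $2$ of that endpoint. Since $g$ drops by at most $3$ along the crossing, we have $s_1-s_0<1$. Hence, $g'=g-3\varphi(|z-(s_0,x_0)|)$ is non-increasing in $s$, and it is negative at $(s_0,x_0)$.

*Remaining case.* Define

$$
\rho(s)=\begin{cases}s_1,&s\le s_1-1,\\ s_1+(s-s_1+1)^2/4,&|s-s_1|\le1,\\ s,&s\ge s_1+1.\end{cases}
$$

This function is non-decreasing, has a bounded Lipschitz derivative, and satisfies $\rho(s)\ge\max(s,s_1)$. With $\theta(s,x)=\Psi(s-s_0)\varphi(|x-x_0|)$, set

$$
g'(s,x)=(1-\theta(s,x))\,g(s,x)+\theta(s,x)\,g(\rho(s),x).
$$

Both mixed functions are non-increasing in $s$, and the weight on the smaller one is non-decreasing. So $g'$ is non-increasing in $s$. Moreover, $g'(s_0,x_0)\le g(s_1,x_0)<0$, and $g'=g$ outside $[s_0-1,s_1+1]\times B(x_0,1)$.

It remains to bound the norm of $g'-g$. Let $u(x)=g(s_0-2,x)-g(s_1+2,x)\ge0$. As we are not in the steep case, (3) gives $u(x_0)\le C$. For $|x-x_0|\le2$, non-negativity and (3) give

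$$
u(x)\le u(x)+u(2x_0-x)\le2u(x_0)+C\le C.
$$

By monotonicity, $H(s,x)=g(s,x)-g(s_1,x)$ is therefore bounded by $C$ on the cylinder $[s_0-2,s_1+2]\times B(x_0,2)$. Also, $[H]_\nu\le2$.

If $\nu>1$, then (3) bounds $\nabla H$ at the centre of each unit ball in the cylinder. Every point of the cylinder is within distance $3$ of such a centre, so $\nabla H$ is bounded throughout. Thus, $\|H\|_\nu\le C$ on the cylinder. Since $g'-g=\theta\cdot(H(\rho(s),x)-H(s,x))$, the product and chain rules give $\|g'-g\|_\nu\le C$.

We now return to the original units. Each point is within distance $2r_\epsilon$ of $O(1)$ of the crossings, so summing Lemma 2 gives

$$
\epsilon^{-2}N_\epsilon(g)=O\big(X+\epsilon^{-2-d/\nu}\big). \tag{10}
$$

**Step 3: Islands.** Suppose now that the algorithm is safe. For each deep island, we construct an alternative that makes the whole island unsafe and leaves the other deep islands unchanged.

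Fix $s$, and let $U=\{x:g(s,x)\ge0\}$. Let $K_1,\dots,K_n$ be the islands with depths $m_i>\epsilon$, and assume that $n\ge1$. Distinct components of a compact metric space can be separated by sets that are both open and closed. We can therefore partition $U$ into disjoint compact sets $F_i\supseteq K_i$, and then $\max_{F_i}g(s,\cdot)=m_i$.

By Lemma 3 and compactness, for small $\zeta>0$ the bounded open sets

$$
\Omega_i=\bigcup_{x\in F_i}B\big(x,r(x)+\zeta\big)\subset\mathbb R^d
$$

are disjoint. Let $d_i$ be the distance to the complement of $\Omega_i$, so that $d_i(x)>r(x)$ on $F_i$.

The regularised distance theorem (Stein, 1970, Chapter VI, Theorem 2) provides a smooth function $\tilde d_i$ on $\Omega_i$ with $d_i\le\tilde d_i\le Cd_i$ and $|\partial^\alpha\tilde d_i|\le Cd_i^{1-|\alpha|}$ for $|\alpha|\le2$. The constants do not depend on $\Omega_i$. Let $r_i=(m_i/L_0)^{1/\nu}\le1$ and $\Theta(t)=t^\nu/(1+t^\nu)$, and define

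$$
\chi_i=2m_i\,\Theta(\tilde d_i/r_i)\ \text{ on }\Omega_i,\qquad\chi_i=0\ \text{ elsewhere.}
$$

Then $0\le\chi_i\le2m_i$, and $\chi_i=0$ on $U\setminus F_i$. On $F_i$, we have

$$
\chi_i(x)>2m_i\,\Theta(r(x)/r_i)=\frac{2g(s,x)}{1+g(s,x)/m_i}\ge g(s,x). \tag{11}
$$

Since $|\Theta^{(k)}(t)|\le Ct^{\nu-k}$ for $k\le2$, the chain rule gives $|\partial^\alpha\chi_i|\le CL_0d_i^{\nu-|\alpha|}$ for $|\alpha|\le2$. This implies $[\chi_i]_\nu\le CL_0$. Indeed, when $|x-y|\le\frac12\max\{d_i(x),d_i(y)\}$, we apply the mean value theorem. Otherwise, we bound the two values (or gradients, if $\nu>1$) separately. For $\nu>1$, the boundedness of $\Theta'$ also gives $|\nabla\chi_i|\le CL_0r_i^{\nu-1}$.

Consequently, whenever $r_i\le s$, the function

$$
g'(s',x)=g(s',x)-\Psi\big((s'-s)/r_i\big)\chi_i(x)
$$

belongs to $\mathcal F(L)$. It is an alternative by (11).

For $s'\le s-r_i$, we have $g'=g$. If $s'\ge s$ and $g'(s',x)\ge0$, then $g(s,x)\ge\chi_i(x)\ge0$. By (11), this forces $x\in U\setminus F_i$, where again $g'=g$. Thus, among points that are safe for $g'$, the two margins differ only in $[s-r_i,s]\times\Omega_i$. The second part of Lemma 2 gives

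$$
\mathbb E\,\#\{t\le T:z_t\in[s-r_i,s]\times\Omega_i\}=\Omega\big(m_i^{-2}\ln\tfrac1\delta\big).
$$

Divide by $r_i$, and sum over those $i$ with $r_i\le s$. A sample $z_t=(s_t,x_t)$ is counted for at most one $i$, and then $r_i\ge\max(s-s_t,r_\epsilon)$. Hence,

$$
\ln\tfrac1\delta\sum_{i:\,r_i\le s}m_i^{-2-1/\nu}=O\Big(\mathbb E\sum_{t\le T}\frac{\mathbf 1\{s_t\le s\}}{\max(s-s_t,r_\epsilon)}\Big).
$$

The integral of the right-hand side over $s$ is $O(\mathbb E[T]\ln\frac1\epsilon)$.

It remains to account for the islands with $r_i>s$. Those with depth in $(\Delta,2\Delta]$ number $O(\Delta^{-d/\nu})$ by Lemma 3, and they occur only for $s=O(\Delta^{1/\nu})$. They contribute $O(\Delta^{-2-d/\nu})$ to $\mathsf E_\epsilon(g)$. Summing over $\Delta=2^k\epsilon$, we obtain

$$
\mathsf E_\epsilon(g)=O\big(X\ln\tfrac1\epsilon+\epsilon^{-2-d/\nu}\big). \tag{12}
$$

By (9), we have $\kappa\epsilon^{-2-d/\nu}=O(X)$. Multiplying (10) and (12) by $\kappa\le1$ proves both statements. ∎

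*Note on measurability.* The margin is negative outside disjoint open neighbourhoods of the sets $F_i$, and by compactness it remains so under small changes of $s$ and $h$. Hence, the number of islands of depth greater than $t>0$ is lower semicontinuous in $(s,h,t)$. The integrand defining $\mathsf E_\epsilon$ is therefore measurable.

## B Further Discussion

### B.1 Size of the Two Costs

A volume argument gives $N_\epsilon=O(\epsilon^{-D/\nu})$, and Lemma 3 gives $\mathsf E_\epsilon=O(\epsilon^{-2-D/\nu})$. These are the worst-case bounds used in Section 4. There are two simple conditions under which $N_\epsilon=O(\epsilon^{-d/\nu})$.

First, every crossing meets $\{g=0\}$. It therefore suffices that this set is covered by $O(\epsilon^{-d/\nu})$ balls of radius $\epsilon^{1/\nu}$.

Second, suppose that $|g(s,x)-g(s,x')|\le\epsilon$ whenever $|x-x'|\le c\epsilon^{1/\nu}$, for some constant $c<1$. This always holds for $\nu\le1$, and it holds for the margins $g_n$ of Section 5 and their shifts. Two crossings over such $x$ and $x'$ must share a dose, since otherwise monotonicity would give a dose at which one margin is negative and the other exceeds $\epsilon$. Their distance is then less than $\epsilon^{1/\nu}$. So the crossings counted by $N_\epsilon$ lie over points that are more than $c\epsilon^{1/\nu}$ apart.

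### B.2 Proof of Proposition 1 (Typical Thresholds)

Partition $\mathcal D$ into $O(\epsilon^{-D/\nu})$ cubes of diameter less than $\epsilon^{1/\nu}$. Separated crossings of $g+u$ meet $\{g=-u\}$ in distinct cubes. Since $g$ is $L$-Lipschitz, each cube meets this level set for a range of $u$ of length at most $L\epsilon^{1/\nu}$. Hence, $\int N_\epsilon(g+u)\,du=O(\epsilon^{-d/\nu})$.

Next, fix $s$ and $\Delta\le2L$, and let $n(u)$ be the number of islands of $g+u$ with depth in $(\Delta,2\Delta]$. Given $u_0$, let $u_k=u_0+2k\Delta$ for $k\in\mathbb Z$. For every $k$, choose a maximiser of $g(s,\cdot)$ in each island counted by $n(u_k)$.

Consider two such choices $x$ and $y$, made for $u_k$ and $u_l$ with $k\le l$. They lie in different islands of $g+u_l$. This holds by construction if $k=l$. If $k<l$, then $g(s,x)+u_l>3\Delta$, which exceeds the depth of the island of $y$. By Lemma 3, $|x-y|>(\Delta/L)^{1/\nu}$.

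It follows that $\sum_kn(u_k)=O(\Delta^{-d/\nu})$. Integrating over $u_0\in[0,2\Delta)$ gives $\int n(u)\,du=O(\Delta^{1-d/\nu})$. Multiplying by $\Delta^{-2-1/\nu}$, summing over $\Delta=2^j\epsilon$, and integrating over $s$, we obtain

$$
\int_{-L}^L\mathsf E_\epsilon(g+u)\,du=O\big(\epsilon^{-1-(d+1)/\nu}\big).
$$

This is $O(\epsilon^{-2-d/\nu})$ when $\nu\ge1$. ∎

### B.3 Proof of Proposition 2 (Smoothness Above Two)

**The instance.** Let $b$ be smooth and non-increasing, with $b(0)=1$ and $b=0$ on $[\frac12,1]$. For a constant $M$ to be chosen, define

$$
g_*(s,x)=\epsilon\big(M\cos^2(x/\omega)-1+3b(s)\big),\qquad\omega=C_1(M\epsilon)^{1/\nu}.
$$

For a large $C_1$ not depending on $M$, and for small $\epsilon$, we have $g_*\in\mathcal F(L/C_0)$. Also, $g_*(0,\cdot)\ge2\epsilon$ and $\kappa=\Omega(1)$. For $s\ge\frac12$, there are $\Theta(1/\omega)$ islands of depth $(M-1)\epsilon$. Hence, $\mathsf E_\epsilon(g_*)=\Omega(\epsilon^{-2-2/\nu})$.

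**Extrapolation.** Let $k=\lceil\nu\rceil$, and let $u$ be the restriction of $g-g_*$ to an axis-parallel line, parametrised by $[0,1]$. Suppose that $|u|\le2\xi$ at $k$ of the $k+1$ equally spaced points of $[t-\ell,t]$. Taylor's theorem and Lagrange interpolation give $|u|\le C(\xi+L\ell^\nu)$ on $[t-\ell,t+\ell]\cap[0,1]$.

Choose $\xi=c\epsilon\le\epsilon/32$ and $W=c\epsilon^{1/\nu}$, with $c$ not depending on $M$, so that this bound is at most $\epsilon/8$ for $\ell\le W$.

Call a point *bad* if $M\cos^2(x/\omega)<2$. At all other points, $g_*\ge\epsilon$. The bad values of $x$ form intervals of length at most $CC_1M^{1/\nu-1/2}\epsilon^{1/\nu}$. Since $\nu>2$, we can fix $M$ so large that these intervals are shorter than $W/k$, and are more than $W$ from each other and from $0$.

**Verifying a line.** Start from a safe point at $t=0$. Each measurement below has accuracy $\xi$, and verification *fails* if a measurement differs from $g_*$ by more than $\xi$. Assume for now that all measurements are accurate.

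Measure the starting point. Unless verification fails, the Lipschitz bound gives $|u|\le\epsilon/8$ on $[0,\epsilon/(32L)]$.

Given this bound on $[0,t]$, let $\ell=\min(t,W)$. At least $k$ of the $k+1$ equally spaced points of $[t-\ell,t]$ are not bad. These have $g\ge7\epsilon/8$, so they can be measured safely. Unless verification fails, the bound extends to $[0,t+\ell]\cap[0,1]$. The whole line takes $\tilde O(\epsilon^{-1/\nu})$ measurements.

**The algorithm.** Verify the line $x=0$, starting from $(0,0)$. Then choose $0=s_0<\dots<s_{12}=1$ with $b(s_j)=1-j/12$, and verify each line $s=s_j$, starting from the safe point $(s_j,0)$.

If no verification fails, monotonicity gives $|g-g_*|\le\epsilon/8+\epsilon/4<\epsilon/2$ everywhere. The algorithm returns $\{g_*\ge\epsilon/2\}$, which satisfies (2). Otherwise, it runs Algorithm 1 with exponent $2$, a constant multiple of $L$, and confidence parameter $\delta/2$.

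Allow the verification measurements a total error probability of $\delta\epsilon^4/2$. The combined algorithm is then $(\epsilon,\delta)$-safe. On $g_*$, verification fails only if a measurement is inaccurate, and Algorithm 1 never uses more than $\tilde O(\epsilon^{-3}\ln\frac1\delta)$ samples. Hence, $\mathbb E[T]=\tilde O(\epsilon^{-2-1/\nu}\ln\frac1\delta)$ on $g_*$. ∎
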